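# RESIDUAL DEGREES OF FREEDOM NEEDED FOR MODEL-FREE COORDINATE TESTS WITH NORMAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The directional regression coordinate test of Yu and Dong (2016) can be computed as soon as $n>p$. We ask how large $n-p$ must be before this test, or any other, has power. The predictors are normal with an unrestricted covariance matrix, and the response follows a fixed multi-index link satisfying a mild noise condition. We attach an exponent $k^*$ to the tested predictor. If the usual coverage condition holds, or if the inverse regression curve is constant, the threshold for worst-case power is $n-p\asymp n^{1-1/k^*}$. This is $n^{1/2}$ for a quadratic effect and $n^{2/3}$ for the sign of a two-way product, while no $n-p=o(n)$ suffices for the sign of a three-way product. One exact test, which does not know the link, succeeds above every threshold with $k^*<\infty$. For single-index links with a constant inverse regression curve, and for some multi-index links, we also find the limiting maximin power at the threshold.

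*Key words and phrases:* Directional regression, generative exponent, marginal coordinate test, maximin power, random projection.

## 1. Introduction

A marginal coordinate test decides whether a predictor can be dropped from a regression of unknown form. Let $Y$ be a real response, let $X=(X_1,\ldots,X_p)^{\rm T}$, and let $X_{-i}$ omit $X_i$. The hypothesis of Cook (2004) is

$$H_0:\ Y\perp\!\!\!\perp X_i\mid X_{-i}.\tag{1.1}$$

Tests of (1.1) have been built from sliced inverse regression (SIR) by Cook (2004), from sliced average variance estimation by Shao, Cook, and Weisberg (2007), and from directional regression by Yu and Dong (2016). Their theory keeps $p$ fixed, but the statistics only require $n>p$. How many residual degrees of freedom $m=n-p$ are really needed? SIR estimates the central space consistently only if $p/n\to0$ (Lin, Zhao, and Liu (2018)). We show that testing can succeed with $p/n\to1$, and we determine how fast this limit may be approached.

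For normal predictors, exact tests of (1.1) are obtained by rotating residuals (Langsrud (2005)). This is a conditional randomization test (Candès et al. (2018)) given a sufficient statistic (Huang and Janson (2020)). The closest power results concern linear responses. Wang and Janson (2022) found the efficiency factor $1-p/n$ for the least squares statistic, and Lin et al. (2026) obtained minimax rates for the rotation test. Bradic, Fan, and Zhu (2022) tied the testability of a linear coefficient to the sparsity of the precision matrix. For single-index models, Eftekhari, Banerjee, and Ritov (2021) gave inference under sparsity. We know of no earlier lower bound on $n-p$ for testing (1.1) with a nonlinear link.

We make two contributions. The first is a family of exact tests. A signal in the $k$th inverse moment of the tested predictor is detected once $m\gg n^{1-1/k}$. A signal in the product of its $k$th Hermite polynomial with another index is detected once $m\gg n^{1-1/(2k+1)}$. The directional regression statistic has threshold $n^{1/2}$, even for linear effects.

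The second is a lower bound for all tests. Under a noise condition and either assumption in the abstract, the better of these two rates cannot be improved, even when the link is known. For single-index links the exponent is the generative exponent of Damian et al. (2024). In their work it governs computational lower bounds. Here it governs an information-theoretic one.

Section 2 reviews the directional regression statistic. Section 3 introduces the new tests, and Section 4 gives the thresholds and the maximin power. Examples are in Section 5 and limitations in Section 6. Proofs are in the Appendix.

## 2. Review of the Directional Regression Test

Fix $i$. Let $X$ have mean $\mu$ and covariance $\Sigma$, let $e_i$ be the $i$th coordinate vector, and put

$$\omega=e_i^{\rm T}\Sigma^{-1}e_i,\qquad R=\omega^{-1/2}e_i^{\rm T}\Sigma^{-1}(X-\mu).$$

Thus $R$ is the standardized residual of $X_i$ on $X_{-i}$. For slices $J_1,\ldots,J_H$, $H\ge2$, with probabilities $p_h>0$, the two quantities of Yu and Dong (2016) are

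$$\tau_{i,1}=\omega^2\sum_hp_h\{E(R^2\mid Y\in J_h)-1\}^2,\qquad \tau_{i,2}=\omega\sum_hp_h\{E(R\mid Y\in J_h)\}^2 .$$

Bold letters stack $n$ i.i.d. observations as rows. Let $V$ be the orthogonal complement in $\mathbb R^n$ of $\mathbf 1$ and the columns of $\mathbf X_{-i}$. It has dimension $m$, and $P_V$ denotes the projection onto it. The sample versions of $\mathbf R$ and $\omega$ are

$$u=\sqrt n\,P_V\mathbf R/|P_V\mathbf R|,\qquad \hat\omega=n\omega/|P_V\mathbf R|^2 .$$

Both are observable, because $\omega^{-1/2}P_V\mathbf R$ is the least squares residual of the $i$th predictor. Substituting them gives $T_i^{\rm DR}=2n\hat\tau_{i,1}+4n\hat\tau_{i,2}$.

We use the following conditions.

**(C1)** Normality: $X\sim N(\mu,\Sigma)$ with $\Sigma$ nonsingular.

**(C2)** Fixed link: some affine function $S$ of $X_{-i}$ has law $N(0,I_d)$, and $s=(R,S^{\rm T})^{\rm T}$ satisfies $Y\perp\!\!\!\perp X\mid s$. Neither $d\geq1$ nor the law $Q$ of $(s,Y)$ depends on $n$ or $p$.

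**(C3)** Noise: $Q$ has a density $q$ with respect to the product of the laws of $s$ and $Y$, and $E_Q\,q(s,Y)^\eta<\infty$ for some $\eta>0$.

Every normal regression whose central space has dimension at most $d<p$ has a representation as in (C2). Condition (C3) holds if $Y$ takes finitely many values. By Hölder's inequality it also holds for $Y=f(s)+\sigma(s)\varepsilon$, provided that the independent error $\varepsilon$ has a bounded density and that $|Y|$ and $1/\sigma(s)$ have finite moments of some positive order.

Fix $\alpha\in(0,1)$. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every law satisfying (C1) and (1.1). Given the data, let $u^*$ be uniform on the sphere of radius $\sqrt n$ in $V$. The following calibration is known (Langsrud (2005); Lin et al. (2026)).

**Proposition 1.** *Let $T(u)$ depend on $u$, $\mathbf X_{-i}$, $\mathbf Y$ and $\hat\omega$. The test that rejects when $\Pr\{T(u^*)\ge T(u)\mid{\rm data}\}\le\alpha$ has level $\alpha$.*

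We call this the *exact test* based on $T$. We write $\theta=m/n$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. All limits are taken as $p\to\infty$ with $m\ge1$.

## 3. Tests Based on Polynomials of the Residual

Let $g_k$ be the $k$th Hermite polynomial, orthonormal under $N(0,1)$. For a function $\psi$ of the response with sample mean $\bar\psi$, define $\mathbf f\in\mathbb R^n$ by $f_j=\{\psi(Y_j)-\bar\psi\}g_k(u_j)$. Put

$$A_{k,\psi}(u)=n^{-1/2}\sum_jf_j,\qquad D_{k,\psi}(u)=\sqrt m\left(1-\frac{|P_{V\cap u^\perp}\mathbf f|^2}{\theta|\mathbf f|^2}\right),$$

with $D_{k,\psi}=0$ if $\mathbf f=0$. The space $V\cap u^\perp$ is the residual space of all $p$ predictors, so $D_{k,\psi}$ is large when the predictors fit $\mathbf f$ unusually well. For $k=1$ it uses off-diagonal inverse second moments. These are absent from $\tau_{i,1}$, but appear in trace pursuit (Yu, Dong, and Zhu (2016)).

**Theorem 1.** *Suppose (C1) and (C2) hold and $m\to\infty$. Let $k\ge1$, let $\psi(Y)$ be nonconstant with all moments finite, and put $a=E\{\psi(Y)g_k(R)\}$.*

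(a) *If $a\ne0$ and $n\theta^k\to\infty$, the exact test based on $|A_{k,\psi}|$ has power tending to one.*

(b) *If $E\{\psi(Y)g_k(R)S\}\ne0$ and $n\theta^{2k+1}\to\infty$, the exact test based on $D_{k,\psi}$ has power tending to one.*

(c) *If $k\ge2$, ${\rm Var}\,\psi(Y)=1$ and $(n\theta^k)^{1/2}\to b<\infty$, then $A_{k,\psi}(u)\xrightarrow{D}N(ab,1)$. The exact test based on $A_{k,\psi}$ has limiting power $\Phi(ab-z_\alpha)$.*

Behind these rates is the fact that $u_j$ behaves like $\sqrt\theta R_j$ plus independent noise.

Take $\psi_h=I(Y\in J_h)$ and $K_k=\sum_hA_{k,\psi_h}^2/\hat p_h$. Then

$$T_i^{\rm DR}=4\hat\omega^2(K_2+K_1/\hat\omega).\tag{3.1}$$

**Proposition 2.** *Suppose (C1) and (C2) hold, $\omega$ and the slices are fixed, and $m\to\infty$. If $m/\sqrt n\to c\in[0,\infty)$, the exact test based on $T_i^{\rm DR}$ has limiting power*

$$\Pr\left\{\chi^2_{H-1}\Big(\frac{c^2\tau_{i,1}}{2\omega^2}\Big)+\frac{c^2\tau_{i,2}}{\omega^2}>\chi^2_{H-1,\alpha}\right\}.$$

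*Here the argument is the noncentrality, and $\chi^2_{H-1,\alpha}$ is the central upper $\alpha$ quantile. The power tends to one if $m/\sqrt n\to\infty$ and $\tau_{i,1}+\tau_{i,2}>0$. The exact test based on $K_1+K_2$ has power tending to one if $m\tau_{i,2}+m^2\tau_{i,1}/n\to\infty$.*

Since $\hat\omega\approx\omega n/m$, the weights in (3.1) suppress the SIR term. When $m=o(\sqrt n)$, the test misses even a strong linear effect. Using $K_1+K_2$ repairs this.

## 4. The Threshold and the Maximin Power

Let $\mathcal P(Q)$ contain all laws satisfying (C1) and (C2) with the given $Q$. The maximin power is

$$\Pi_{n,p}(Q)=\sup_{\varphi\text{ of level }\alpha}\ \inf_{\mathbb P\in\mathcal P(Q)}E_{\mathbb P}\,\varphi .$$

The test $\varphi$ may be randomized and may depend on $Q$. With $\min\emptyset=\infty$, define

$$k_0=\min\big\{k\ge1:E[g_k(R)\mid Y]\not\equiv0\big\},\qquad k_1=\min\big\{k\ge1:E[g_k(R)S\mid Y]\not\equiv0\big\},$$

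$$k^*=\min(k_0,\,2k_1+1).$$

To adapt to an unknown $Q$, enumerate the statistics $|A_{k,\psi}|$ and $D_{k,\psi}$ with $k\ge1$ and $\psi=I(Y\le y)$, $y$ rational. The *combined test* rejects if, for some $j\geq1$, the $j$th exact test rejects at level $2^{-j}\alpha$. It has level $\alpha$.

**Theorem 2.**

(a) *If $k^*<\infty$ and $m/n^{1-1/k^*}\to\infty$, the power of the combined test tends to one uniformly over $\mathcal P(Q)$.*

(b) *If (C3) holds, $E(R\mid Y)=0$ and $m/\sqrt n\to0$, then $\Pi_{n,p}(Q)\to\alpha$.*

(c) *If (C3) holds, $E(s\mid Y)=0$ and $m/n^{1-1/k^*}\to0$, then $\Pi_{n,p}(Q)\to\alpha$. For $k^*=\infty$ the last condition reads $m/n\to0$.*

The coverage condition of Yu and Dong (2016) requires every nonzero direction in the central space to have a nonconstant inverse mean or variance. For an active predictor, $R$ is such a direction plus noise that is independent of $Y$ and of the indices. Hence $k_0\le2$. If $k_0=1$, any $m\to\infty$ suffices. If $k_0=2$, parts (a) and (b) place the threshold at $\sqrt n$.

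Part (c) needs no coverage condition. Its assumption says that the inverse regression curve $E(X\mid Y)$ is constant, which holds for all symmetric links.

When $k_0<\infty$, put $\zeta(Y)=E\{g_{k_0}(R)\mid Y\}$ and $\lambda=\{E\zeta(Y)^2\}^{1/2}$.

**Theorem 3.** *Suppose (C3) holds, $E(s\mid Y)=0$ and $k_0<2k_1+1$. If $m/n^{1-1/k_0}\to c\in(0,\infty)$, then*

$$\Pi_{n,p}(Q)\to\Phi(\lambda c^{k_0/2}-z_\alpha).$$

*The exact test based on $A_{k_0,\zeta/\lambda}$ attains this limit.*

The condition $k_0<2k_1+1$ is automatic when $k_0=2$. It also holds when $Y$ depends on a single index $\rho R+(1-\rho^2)^{1/2}S$, $\rho\ne0$, through a link with generative exponent $k\ge2$. This means that $k$ is the first positive order at which a Hermite polynomial of the index has a nonzero conditional mean given $Y$. Then $k_0=k$ and $k_1\ge k-1$. In these cases no maximin power is lost by using only $(u,\mathbf Y)$.

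## 5. Examples

Table 1 lists links for testing $X_1$. Each law $Q$ is defined by taking the displayed variables to be independent $N(0,1)$, and $t$ is the median of $|X_1|$. The entries follow from Theorem 2.

Table 1. Thresholds for $m=n-p$.

| Response | $k^*$ | Threshold |
|---|---|---|
| $X_1+X_2+\varepsilon$ | 1 | $m\to\infty$ suffices |
| $X_1^2+X_2+\varepsilon$ | 2 | $n^{1/2}$ |
| ${\rm sgn}(X_1X_2)$ | 3 | $n^{2/3}$ |
| ${\rm sgn}\{(X_1^2-t^2)X_2\}$ | 5 | $n^{4/5}$ |
| ${\rm sgn}(X_1X_2X_3)$ | $\infty$ | no $m=o(n)$ suffices |

In the last three rows $R$ is independent of $Y$. Hence $k_0=\infty$ and $\tau_{1,1}=\tau_{1,2}=0$, although $X_1$ is active. Symmetry gives $k_1=1,2,\infty$, respectively.

For $Y=I(|X_1|>1)$ we have $k_0=2$ and $\lambda\approx0.735$. By Theorem 3, limiting power 0.8 at level 0.05 requires $m\approx3.4\sqrt n$. By Proposition 2, $T_1^{\rm DR}$ has the limiting power of the two-sided version of the optimal test.

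Some noise condition is necessary. If $Y=R^2$ exactly, then $m=2$ suffices. Reject when some vector $(\pm|Y_j|^{1/2})_j$ has a nonzero projection on $V$ that is parallel to $u$. This has probability one under $\mathcal P(Q)$ and probability zero under the null hypothesis.

## 6. Discussion

The lower bounds use dense indices and ill-conditioned covariance matrices. They do not exclude better results under sparsity or eigenvalue bounds. However, a test that is invariant under the affine maps preserving (1.1) has constant power on $\mathcal P(Q)$. For such tests the bounds hold even when $\Sigma=I_p$ and only a few predictors are active.

Two cases remain unresolved. If $k_0\ge3$ and $E(S\mid Y)\not\equiv0$, Theorem 2 gives only the lower bound $n^{1/2}$ and, for finite $k^*$, the upper bound $n^{1-1/k^*}$. If $E(s\mid Y)=0$ and $k^*=2k_1+1<\infty$, we have the threshold but not the limiting power at it. Our proofs also rely on normality throughout.

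## Appendix: proofs

The constant $C$ may change between lines. For matrices, $\|\cdot\|$ is the operator norm, and for random variables $\|\cdot\|_2$ is the $L^2$ norm.

**Proof of Proposition 1.** Under (C1) and (1.1), $\mathbf R\sim N(0,I_n)$ is independent of $(\mathbf X_{-i},\mathbf Y)$. Given these variables and $|P_V\mathbf R|$, the vectors $u$ and $u^*$ are i.i.d. $\square$

**Lemma A.1.** *Assume (C1) and (C2). Let $g$ be a polynomial, and let $w=w(S,Y)$ have all moments finite. With an independent $G\sim N(0,1)$, put $W=\sqrt\theta R+\sqrt{1-\theta}\,G$ and $U=(1,S^{\rm T},R,G)^{\rm T}$. The sample can be realized so that, for some $\gamma=O_P(n^{-1/2})$,*

$$\frac1n\sum_jw_jg(u_j)=\frac1n\sum_jw_jg(W_j)+\gamma^{\rm T}E\{wg'(W)U\}+O_P(n^{-1}).\tag{A.1}$$

*The same holds for $u^*$ with $W=G$.*

**Proof of Lemma A.1.** Let $\mathcal F=\{\mathbf1,\mathbf S\}^\perp$. After whitening, $X_{-i}$ consists of $S$ and of normal coordinates independent of $(s,Y)$. Given $(\mathbf s,\mathbf Y)$, the space $V$ is therefore a uniform $m$-dimensional subspace of $\mathcal F$. With $\mathcal F'=\mathcal F\cap\mathbf R^\perp$, rotation invariance gives

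$$\frac u{\sqrt n}=\sqrt B\,\frac{P_{\mathcal F}\mathbf R}{|P_{\mathcal F}\mathbf R|}+\sqrt{1-B}\,\frac{P_{\mathcal F'}\mathbf G}{|P_{\mathcal F'}\mathbf G|},\qquad B=\frac{\chi^2_m}{\chi^2_m+\chi^2_{p-d-1}}.$$

Since $\chi_l=\sqrt l+O_P(1)$ uniformly in $l$, the two coefficients are $\sqrt\theta+O_P(n^{-1/2})$ and $\sqrt{1-\theta}+O_P(n^{-1/2})$. Both norms are $\sqrt n+O_P(1)$, and the regression coefficients removed by the projections are $O_P(n^{-1/2})$. Thus $u_j=W_j+\gamma^{\rm T}U_j$.

Expand $g$ about $W_j$. All moments are bounded uniformly in $\theta$, so the terms of degree at least two in $\gamma$ are $O_P(n^{-1})$. Chebyshev's inequality for the linear term gives (A.1). For $u^*$, use the representation $u^*=\sqrt nP_{\mathcal F}\mathbf G/|P_{\mathcal F}\mathbf G|$. $\square$

**Proof of Theorem 1.** We may assume $E\psi(Y)=0$. Since $E\{g_k(W)\mid s,Y\}=\theta^{k/2}g_k(R)$, Lemma A.1 gives

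$$A_{k,\psi}(u)=a(n\theta^k)^{1/2}+O_P(1),\qquad A_{k,\psi}(u^*)=O_P(1).\tag{A.2}$$

The centering by $\bar\psi$ contributes $O_P(n^{-1/2})$, by (A.1) with $w=1$. An exact test has power tending to one whenever $T(u)\to\infty$ in probability and $T(u^*)=O_P(1)$. This proves (a).

For (b), condition on $(\mathbf s,\mathbf Y,u)$. Then $V\cap u^\perp$ is a uniform $(m-1)$-dimensional subspace of $\{\mathbf1,\mathbf S,\mathbf R,u\}^\perp$. Let $\kappa$ be the fraction of $|\mathbf f|^2$ lying in the span of $\mathbf1,\mathbf S,\mathbf R,u$. We obtain

$$|P_{V\cap u^\perp}\mathbf f|^2/|\mathbf f|^2=B'(1-\kappa),$$

where $B'$ is a beta variable equal to $\theta\{1+O_P(m^{-1/2})\}$. Hence $D_{k,\psi}(u)=\sqrt m\,\kappa+O_P(1)$. By (A.1), $|\mathbf f|^2=O_P(n)$ and

$$n^{-1}\mathbf S^{\rm T}\mathbf f=\theta^{k/2}E\{\psi(Y)g_k(R)S\}+O_P(n^{-1/2}).$$

Therefore $\theta^k/\kappa=O_P(1)$. As $m\theta^{2k}=n\theta^{2k+1}\to\infty$, we get $D_{k,\psi}(u)\to\infty$ in probability.

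For $u^*$ the same representation holds with the span of $\mathbf1,\mathbf S,u^*$, whose Gram matrix is $n\{I+o_P(1)\}$. By (A.1), the inner products of the resampled $\mathbf f$ with these vectors are $O_P(\sqrt n)$, and $|\mathbf f|^2/n\to E\psi(Y)^2>0$ in probability. So $\kappa=O_P(n^{-1})$ and $D_{k,\psi}(u^*)=O_P(1)$, which proves (b).

In (c) we have $\theta\to0$. Since $Eg_k'(G)=0$ and $E\psi(Y)=0$,

$$E\{\psi(Y)g_k'(W)U\}\to E\{\psi(Y)g_k'(G)U\}=0.$$

Also $\psi(Y)\{g_k(W)-g_k(G)\}\to0$ in $L^2$. Thus (A.1) gives

$$A_{k,\psi}(u)=ab+n^{-1/2}\sum_j\psi(Y_j)g_k(G_j)+o_P(1)\xrightarrow{D}N(ab,1).$$

For the critical value we use the two-draw argument of Hoeffding (1952). Write a second draw as $u^{**}=\varrho u^*+\sqrt{1-\varrho^2}\,u^\perp$. Here $\varrho=O_P(m^{-1/2})$ is independent of the data and of $(u^*,u^\perp)$. Given $(\mathbf s,\mathbf Y)$, this pair is distributed as the rescaled Gram–Schmidt orthogonalization in $\mathcal F$ of independent normal vectors $\mathbf G,\mathbf G'$. The preceding expansion applies to $u^{**}$, given $\varrho$, with $W=\varrho G+\sqrt{1-\varrho^2}\,G'$ and with $G'$ added to $U$.

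The two resampled statistics therefore converge jointly to independent $N(0,1)$ variables. Hence the conditional distribution function of $A_{k,\psi}(u^*)$ has mean tending to $\Phi$ and variance tending to zero. The critical value tends to $z_\alpha$ in probability. $\square$

**Proof of Proposition 2.** We have $\hat\omega=n\omega/\chi^2_m$. By (A.2),

$$K_1=m\{\tau_{i,2}/\omega+o_P(1)\},\qquad K_1/\hat\omega=(m^2/n)\{\tau_{i,2}/\omega^2+o_P(1)\}.$$

Also $K_2\to\infty$ in probability if $m^2\tau_{i,1}/n\to\infty$, and the resampled $K_1,K_2$ are $O_P(1)$. This gives both claims of power one.

Let $c<\infty$. By Theorem 1(c) and linearity in $\psi$, the vector $(A_{2,\psi_h}/\hat p_h^{1/2})_h$ is asymptotically normal. Its limiting covariance is the projection orthogonal to $(p_h^{1/2})_h$. Its limiting mean lies in the range of this projection and has squared length $c^2\tau_{i,1}/(2\omega^2)$. By the two-draw argument, the resampled vector has the same conditional limit with mean zero. Since $\hat\omega\to\infty$, the critical value of $K_2+K_1/\hat\omega$ tends to $\chi^2_{H-1,\alpha}$. Now use (3.1). $\square$

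The lower bounds use the second moment method. Comparing two independent copies is a standard approach to the approximate normality of random projections (Diaconis and Freedman (1984); Reeves (2017)). The next two lemmas give the precision needed here.

Put $r=d+1$ and $O=\mathrm{diag}(1,\xi I_d)$, where $0\le\xi\le1$. Let $\mathbf P$ be a uniform projection of rank $M$ in $\mathbb R^n$, with $n>M+2r$. Given $\mathbf P$, let $\mathbf s,\mathbf s'$ be jointly normal $n\times r$ matrices, each with i.i.d. $N(0,1)$ entries, such that ${\rm Cov}(s_{jl},s'_{j'l'})=\mathbf P_{jj'}O_{ll'}$. Call their unconditional law $\mathsf R_\xi$.

Write $\mathbf a=(\mathbf s+\mathbf s')/\sqrt2$ and $\mathbf b=(\mathbf s-\mathbf s')/\sqrt2$. For $r\times r$ matrices $x,y$, let $\mathsf N_{x,y}$ be the law under which the rows of $\mathbf b$ are $N(0,I-x)$, the rows of $\mathbf a$ are $N(0,I+y)$, and all rows are independent. Let $\mathcal B(N)$ be the law of the leading $r\times r$ block of a uniform rank $M$ projection in $\mathbb R^N$.

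**Lemma A.2.** *Let $B_1\sim\mathcal B(n)$ and $B_2\sim\mathcal B(n-r)$ be independent, and put $x=O^{1/2}B_1O^{1/2}$ and $y=O^{1/2}B_2O^{1/2}$. Then, as measures,*

$$\mathsf R_\xi\le E\{\det(I+B_2)^{r/2}\,\mathsf N_{x,y}\}.$$

**Proof of Lemma A.2.** Take a uniform rank $M$ projection $\mathbf P_N$ in $\mathbb R^N$, a standard normal $N\times r$ matrix $\mathbf G$, and $B\sim\mathcal B(N)$, all independent. Then

$$(I\pm\mathbf P_N)^{1/2}\mathbf G\overset{D}{=}\mathbf G(I\pm B)^{1/2}.\tag{A.3}$$

Indeed, the polar decomposition of $\mathbf T$ shows that both characteristic functions at $\mathbf T$ equal $E\exp[-{\rm tr}\{(I\pm B)\mathbf T^{\rm T}\mathbf T\}/2]$.

First let $\xi=1$. Given $\mathbf P$, the columns of $\mathbf a$ and $\mathbf b$ are independent, with covariances $I+\mathbf P$ and $I-\mathbf P$. By (A.3), $\mathbf b$ has the required mixture law. Given $\mathbf b$, the projection $\mathbf P$ is uniform in the orthogonal complement of the columns of $\mathbf b$. Apply (A.3) in that complement. In an adapted orthonormal basis, $\mathbf a$ then has $r$ rows $N(0,I)$ and $n-r$ rows $N(0,I+B_2)$, independent given $B_2$. The $N(0,I)$ density is at most $\det(I+B_2)^{1/2}$ times the $N(0,I+B_2)$ density. The resulting bound does not depend on the basis, and proves the case $\xi=1$.

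For general $\xi$, replace each row $s_j$ and $s'_j$ by $O^{1/2}$ times that row plus independent $N(0,I-O)$ noise. This Markov kernel sends $\mathsf R_1$ to $\mathsf R_\xi$ and $\mathsf N_{B_1,B_2}$ to $\mathsf N_{x,y}$. $\square$

In the next lemma, $(s,Y)$ has a fixed law in which $s\in\mathbb R^r$ need not be normal. Let $q(\cdot,Y)$ be the conditional density of $s$ with respect to $N(0,I_r)$. Let $\tilde E$ refer to i.i.d. triples $(s_j,s_j',Y_j)$, where $s_j,s_j'$ are conditionally independent draws given $Y_j$. Define

$$F(\mathbf s,\mathbf Y)=I(\|\mathbf s^{\rm T}\mathbf s\|\le n+n^{3/4})\prod_jq(s_j,Y_j),\qquad \mathcal M(\xi)=E\{F(\mathbf s,\mathbf Y)F(\mathbf s',\mathbf Y)\}.$$

In $\mathcal M(\xi)$, the pair $(\mathbf s,\mathbf s')\sim\mathsf R_\xi$ is independent of $\mathbf Y$. For a multi-index $\nu=(\nu_0,\ldots,\nu_d)$, let $g_\nu$ be the product Hermite polynomial, and put

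$$\mathcal G_\xi(t)=\sum_{|\nu|\ge2}\|E\{g_\nu(s)\mid Y\}\|_2^2\;t^{|\nu|}\xi^{|\nu|-\nu_0}.$$

**Lemma A.3.** *Suppose that $q$ exists, $s$ is sub-Gaussian, $E(s\mid Y)=0$, ${\rm Var}(s)=I$, and*

$$\sup_{|v|=1}\tilde E|v^{\rm T}(s-s')|^{-\eta'}<\infty\quad\text{for some }\eta'\in(0,1].\tag{A.4}$$

*If $\vartheta=M/n\to0$, then for each $\delta>0$, uniformly in $\xi\in[0,1]$,*

$$\mathcal M(\xi)\le\{1+o(1)\}\exp[n\mathcal G_\xi\{(1+\delta)\vartheta\}].$$

**Proof of Lemma A.3.** The density of one row of $\mathsf N_{x,y}$ with respect to $N(0,I_{2r})$ is

$$\pi_{x,y}=\frac{\exp\{a^{\rm T}y(I+y)^{-1}a/2\}}{\det(I+y)^{1/2}}\cdot\frac{\exp\{-b^{\rm T}x(I-x)^{-1}b/2\}}{\det(I-x)^{1/2}}.$$

Let $\mathcal E$ be the event that both $\mathbf s$ and $\mathbf s'$ meet the truncation in $F$. Lemma A.2 and Tonelli's theorem give

$$\mathcal M(\xi)\le E\Big[\det(I+B_2)^{r/2}\,\tilde E\Big\{I_{\mathcal E}\prod_j\pi_{x,y}(s_j,s'_j)\Big\}\Big].\tag{A.5}$$

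The inner expectation is at most $\Psi(x,y)^n$, where $\Psi=\tilde E\pi_{x,y}$.

*Step 1: expansion of $\Psi$.* Under $\mathsf N_{x,y}$, the rows $s_j,s_j'$ have covariance $I+\Xi$ and cross-covariance $\Omega$, where $\Xi=(y-x)/2$ and $\Omega=(x+y)/2$. With $\phi_\Sigma$ the $N(0,\Sigma)$ density, put

$$\Theta_\Xi(z)=E\Big\{\frac{\phi_{I+\Xi}(s-z)}{\phi_I(s)}\,\Big|\,Y\Big\}=\sum_\nu\zeta^\Xi_\nu\frac{z^\nu}{\sqrt{\nu!}},\qquad \zeta_\nu^0=E\{g_\nu(s)\mid Y\}.$$

For any $\kappa>0$, the ratio is at most $C\exp(\kappa|s|^2+C|z|^2)$ in modulus, for complex $z$ and sufficiently small complex symmetric $\Xi$. As $s$ is sub-Gaussian, $\Theta$ is holomorphic with values in $L^2$, and $\|\Theta_\Xi(z)\|_2\le Ce^{C|z|^2}$. Cauchy's estimates, first on $|z_l|=\sqrt{\nu_l}$ and then in $\Xi$, give

$$\|\zeta_\nu^\Xi\|_2\le C^{1+|\nu|},\qquad\|\zeta^\Xi_\nu-\zeta_\nu^0\|_2\le C^{1+|\nu|}\|\Xi\|.\tag{A.6}$$

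In the same way, $\Psi$ is analytic near zero. Differentiating a normal density in the $(l,l')$ cross-covariance is the same as applying $\partial^2/\partial s_l\partial s'_{l'}$. Expanding in $\Omega$ and using conditional independence, we get

$$\Psi=\sum_{j\ge0}\frac1{j!}E\big\langle\nabla^j\Theta_\Xi(0),\,\Omega^{\otimes j}\nabla^j\Theta_\Xi(0)\big\rangle .$$

Each term increases with $\Omega\succeq0$. Put $\Delta=\max_{l=1,2}\|B_l-\vartheta I\|$, so that $\Omega\preceq(\vartheta+\Delta)O$ and $\|\Xi\|\le\Delta$. For small $\vartheta+\Delta$,

$$\Psi\le\sum_\nu\|\zeta_\nu^\Xi\|_2^2\,(\vartheta+\Delta)^{|\nu|}\xi^{|\nu|-\nu_0}.$$

Because $E(ss^{\rm T})=I$, we have $E\zeta_0^\Xi=1+O(\Delta^2)$. With (A.6), the term $\nu=0$ is $1+O(\Delta^2)$. For the other terms, use

$$\|\zeta_\nu^\Xi\|_2^2\le(1+\delta)\|\zeta_\nu^0\|_2^2+(1+\delta^{-1})C^{2+2|\nu|}\Delta^2,$$

and recall that $\zeta_\nu^0=0$ for $|\nu|=1$. Finally, $\vartheta+\Delta\le\max\{(1+\delta)\vartheta,(1+\delta^{-1})\Delta\}$, and $\mathcal G_\xi(t)\le Ct^2$ for small $t$. Hence, once $\vartheta+\Delta$ is below a constant depending on $\delta$,

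$$\Psi\le1+\mathcal G_\xi\{(1+\delta)^2\vartheta\}+C_\delta\Delta^2.\tag{A.7}$$

*Step 2: the region $\|B_1\|,\|B_2\|\le\epsilon$.* For $B\sim\mathcal B(N)$ and a unit vector $v$, the variable $\beta=v^{\rm T}Bv$ is ${\rm Beta}(M/2,(N-M)/2)$, with mean $\bar\beta=M/N$. Apply Chernoff's bound to $(1-t)\chi^2_M-t\chi^2_{N-M}$. It shows that the tail of $\beta$ beyond $t$, on either side of $\bar\beta$, is at most

$$\exp\Big\{-\frac N2\int_{\bar\beta}^t\frac{w-\bar\beta}{w(1-w)}\,dw\Big\}.$$

Thus $\Pr(|\beta-\bar\beta|\ge t,\ \beta\le\epsilon)\le2\exp\{-Nt^2/(4\epsilon)\}$ once $\bar\beta\le\epsilon$. Also $n{\rm Var}(\beta)\to0$ and $\bar\beta-\vartheta=O(n^{-1})$.

Taking a fixed $1/4$-net of unit vectors shows that $n\Delta^2\to0$ in probability. It also shows that $\exp(2C_\delta n\Delta^2)$ has bounded expectation on this region if $\epsilon$ is small. Fix such an $\epsilon$, small enough for (A.7). By uniform integrability, the region contributes at most

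$$\{1+o(1)\}\exp[n\mathcal G_\xi\{(1+\delta)^2\vartheta\}]$$

to (A.5). Since $\delta$ is arbitrary, it remains to show that the complement contributes $o(1)$.

*Step 3: large $B_l$ but small $x$ and $y$.* For $B\sim\mathcal B(N)$, $\det(I-B)$ is Wilks' statistic. It is a product of independent ${\rm Beta}((N-M-j+1)/2,M/2)$ variables, $j=1,\ldots,r$ (Anderson (2003, Section 8.4)). Put $M_1=M+2r$. Stirling's formula gives

$$E\det(I-B_l)^{-(n-M_1)/2}=e^{o(n)},\qquad l=1,2.\tag{A.8}$$

By Markov's inequality, $\Pr(\|B_l\|>\epsilon)\le e^{-n\epsilon/2+o(n)}$. Choose $\epsilon'>0$ so that $\Psi\le e^{\epsilon/4}$ whenever $\|x\|,\|y\|\le\epsilon'$. The part of the complement where $\|x\|,\|y\|\le\epsilon'$ then contributes $o(1)$.

*Step 4: the region $\max(\|x\|,\|y\|)>\epsilon'$.* The ordered eigenvalues of $x$ and $y$ are at most those of $B_1$ and $B_2$. On $\mathcal E$ we have $\|\mathbf a^{\rm T}\mathbf a\|\le2(n+n^{3/4})$. For $0\le t\le1$,

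$$t/(1+t)-\tfrac12\log(1+t)\le t/2-t^2/4 .$$

Since $e^{{\rm tr}B_2}\le\det(I-B_2)^{-1}$, the product over $j$ of the first factors of $\pi_{x,y}$ is at most

$$e^{o(n)}\det(I-B_2)^{-(n-M_1)/2}e^{-n\|y\|^2/4}.\tag{A.9}$$

Let $\sigma$ be the least eigenvalue of $\mathbf b^{\rm T}\mathbf b$. For $w\ge0$,

$$(1+w)^{M_1/2}e^{-\sigma w/4}\le\max(1,2M_1/\sigma)^{M_1/2}.$$

Apply this to each eigenvalue $w$ of $x(I-x)^{-1}$. The product of the second factors is then at most

$$\det(I-B_1)^{-(n-M_1)/2}e^{-\sigma\|x\|/4}\max(1,2M_1/\sigma)^{rM_1/2}.\tag{A.10}$$

Take $n'=\lfloor n/r\rfloor$ disjoint $r\times r$ blocks of rows of $\mathbf b$, and let $\sigma_l$ be the least eigenvalue of the $l$th Gram matrix. Under $\tilde E$ the $\sigma_l$ are i.i.d., and $\sigma\ge\sum_l\sigma_l$. Moreover, $1/\sigma_1$ is at most the sum of the inverse squared distances from each row of the block to the span of the other rows. So (A.4) gives $\tilde E\sigma_1^{-\eta'/2}<\infty$.

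For large $n$ we have $2M_1\le n'$. The arithmetic–geometric mean inequality then bounds the last factor of (A.10) by $\prod_l\kappa_l$, where $\kappa_l=\max(1,1/\sigma_l)^{rM_1/(2n')}$. By (A.8)–(A.10), the region contributes at most

$$e^{o(n)}\Big[e^{-n\epsilon'^2/4}(\tilde E\kappa_1)^{n'}+\big\{\tilde E(\kappa_1e^{-\epsilon'\sigma_1/4})\big\}^{n'}\Big].$$

By dominated convergence, the two expectations tend to $1$ and to $\tilde Ee^{-\epsilon'\sigma_1/4}<1$. The bound tends to zero and does not depend on $\xi$. $\square$

Condition (C3) implies (A.4). Indeed, splitting according to whether $q(s,Y)>t^{-1/2}$ gives $\Pr\{|v^{\rm T}(s-s')|\le t\}\le Ct^{\eta/2}+t^{1/2}$ for every unit vector $v$.

The next reduction uses a diffuse prior, as in the Hunt–Stein argument. Take $i=p$ and $Z\sim N(0,I_p)$. Let $Z_{(2)}$ be the last $L+1$ coordinates of $Z$, and let $Z_{(1)}$ be the rest. Consider laws in which $Y$ depends on $Z$ only through $Z_{(2)}$. Let $\mathbf P$ project onto the orthogonal complement of the columns of $\mathbf Z_{(1)}$. It is uniform of rank $M=m+L+1$, and is independent of $(\mathbf Z_{(2)},\mathbf Y)$. Put $\mathcal D=(\mathbf Z_{(1)},\mathbf P\mathbf Z_{(2)},\mathbf Y)$.

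**Lemma A.4.** *Let $\mathbb P_0$ be the sample distribution under such a law satisfying (1.1). Let $\mathbb P_1$ be a mixture of sample distributions under such laws in $\mathcal P(Q)$. Then some test $\tilde\varphi(\mathcal D)$ has $E_0\tilde\varphi\le\alpha+1/n$ and $E_1\tilde\varphi\ge\Pi_{n,p}(Q)-2/n$.*

**Proof of Lemma A.4.** For every matrix $\Gamma$, the map $Z\mapsto X=(Z_{(1)},Z_{(2)}+\Gamma^{\rm T}Z_{(1)})$ preserves (1.1) and $\mathcal P(Q)$. This holds because $X_{-p}$ is an invertible linear function of $Z_{-p}$, and $R=Z_p$.

Give $\Gamma$ independent $N(0,t^2)$ entries, and write $\mathbf Z_{(2)}=\mathbf P\mathbf Z_{(2)}+\mathbf Z_{(1)}\Gamma_0$. Given the sample, the total variation distance between $\Gamma+\Gamma_0$ and $\Gamma$ tends to zero as $t\to\infty$. Choose $t$ so that its expectation is below $1/n$. For a level $\alpha$ test $\varphi$ with minimum power at least $\Pi_{n,p}(Q)-1/n$, take

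$$\tilde\varphi=E_\Gamma\,\varphi(\mathbf Z_{(1)},\mathbf P\mathbf Z_{(2)}+\mathbf Z_{(1)}\Gamma,\mathbf Y).\qquad\square$$

**Proof of Theorem 2.** (a) A nonzero integrable function of $Y$ has a nonzero integral over $\{Y\le y\}$ for some rational $y$. Hence Theorem 1(a) or 1(b) applies to one fixed component of the combined test. The law of $(u,V,\mathbf Y)$ is constant over $\mathcal P(Q)$, which gives uniformity.

(b) Take $L=d$ and $Z_{(2)}=(S,R)$. Let $\mathbb P_1$ use $Q$. Let $\mathbb P_0$ keep the law of $(S,Y)$ and make $R$ independent of it. This null law satisfies (C3) by Jensen's inequality.

Since $E(R\mid Y)=0$, the two laws share the function $\mu(Y)=E(s\mid Y)$. They also share the matrix $\Upsilon=I-{\rm Var}\,\mu(Y)=E\,{\rm Var}(s\mid Y)$, which is nonsingular because $q$ exists. Under either law, $\tilde s=\Upsilon^{-1/2}\{s-\mu(Y)\}$ satisfies the assumptions of Lemma A.3. Moreover, the same bijection sends $\mathcal D$ to $\tilde{\mathcal D}=(\mathbf Z_{(1)},\mathbf P\tilde{\mathbf s},\mathbf Y)$ under both.

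Let $\mathbb P_*$ make $\tilde{\mathbf s}$ standard normal and independent of $\mathbf Y$. For either law, the likelihood ratio of $\tilde{\mathcal D}$ with respect to $\mathbb P_*$ is at least $\ell=E_*\{F(\tilde{\mathbf s},\mathbf Y)\mid\tilde{\mathcal D}\}$. Chebyshev's inequality gives $E_*\ell\to1$, and Lemma A.3 gives

$$E_*\ell^2=\mathcal M(1)\le\{1+o(1)\}e^{CM^2/n}\to1.$$

Both laws of $\tilde{\mathcal D}$ thus approach its law under $\mathbb P_*$ in total variation. Lemma A.4 gives $\limsup\Pi_{n,p}(Q)\le\alpha$, and the constant test attains $\alpha$.

(c) The maximin power is nondecreasing in $n$. Raising $m$ to at least $\log p$, we may assume $m\to\infty$. We prove a bound that also serves for Theorem 3. With the convention $\theta^\infty=0$, suppose that

$$\epsilon_n=\theta+n\theta^{2k_1+1}\to0,\qquad \lambda^2n\theta^{k_0}\to\Lambda<\infty,\tag{A.11}$$

where $\lambda=0$ if $k_0=\infty$. Take $L=d+\lceil m\epsilon_n^{1/2}\rceil$, so that $M/m\to1$.

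Under $\mathbb P_0$, let $Y$ have its $Q$-marginal and be independent of $Z$. Under $\mathbb P_1$, draw a uniform $L\times d$ matrix $v$ with orthonormal columns. Let $S$ be $v^{\rm T}$ times the first $L$ coordinates of $Z_{(2)}$, let $R=Z_p$, and generate $Y$ according to $Q$. Write $\mathbf s_v$ for the resulting index matrix. The likelihood ratio of $\mathcal D$ is at least

$$\ell=E_vE_0\{F(\mathbf s_v,\mathbf Y)\mid\mathcal D\}.$$

Since $E_0\ell\to1$, the two differ by $o(1)$ in $L^1(\mathbb P_0)$.

To compute $E_0\ell^2$, draw an independent $v'$ and redraw $(I-\mathbf P)\mathbf Z_{(2)}$. Given $(\mathbf P,v,v')$, the two index matrices are jointly normal as in the definition of $\mathsf R_\xi$, with $O$ replaced by $\mathrm{diag}(1,v^{\rm T}v')$. Put $\xi=\|v^{\rm T}v'\|$.

These two matrices can be written as $\mathbf P\mathbf GO^{1/2}$ and $\mathbf P\mathbf G'O^{1/2}$ plus independent, identically distributed normal errors. Here $\mathbf G,\mathbf G'$ are standard normal, and their rows have cross-covariance $\mathrm{diag}(1,v^{\rm T}v'/\xi)$. Integrating out the errors and applying the Cauchy–Schwarz inequality gives

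$$E_0\ell^2\le E\mathcal M(\xi).$$

Now group the terms of $\mathcal G_\xi$ according to whether their degree in $S$ is zero, one, or larger. Since $E(S\mid Y)=0$, for small $t$,

$$\mathcal G_\xi(t)\le\lambda^2t^{k_0}+Ct^{k_0+1}+Ct^{k_1+1}\xi+Ct^2\xi^2 .$$

Our choice of $L$ makes both $n^2\theta^{2k_1+2}/L$ and $n\theta^2/L$ at most $\epsilon_n^{1/2}$. With $t=(1+\delta)M/n$, the last three terms therefore contribute $o(1)(1+L\xi^2)$ to $n\mathcal G_\xi(t)$.

The variable $\xi^2$ is at most a sum of $d$ variables $\beta$ with law ${\rm Beta}(d/2,(L-d)/2)$. The moments of $L\beta$ are at most those of $\chi^2_d$. By convexity, $E\exp\{L\xi^2/(4d)\}\le2^{d/2}$. Applying Lemma A.3 and then letting $\delta\to0$ yields

$$\limsup E_0\ell^2\le e^\Lambda.\tag{A.12}$$

Under the assumptions of (c), (A.11) holds with $\Lambda=0$. Then $\ell\to1$ in $L^2(\mathbb P_0)$, and Lemma A.4 completes the proof. $\square$

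**Proof of Theorem 3.** Here $2\le k_0<\infty$, and (A.11) holds with $\Lambda=\lambda^2c^{k_0}$. The function $\zeta(Y)$ has all moments by Jensen's inequality. Theorem 1(c), with $a=\lambda$, shows that the stated test has limiting power $\Phi(\sqrt\Lambda-z_\alpha)$ throughout $\mathcal P(Q)$.

For the converse we identify $\ell$ from its second moment, in the manner of Janson (1995). The statistic $A_n=A_{k_0,\zeta/\lambda}(u)$ is a function of $\mathcal D$. By Theorem 1(c), its limit is $N(0,1)$ under $\mathbb P_0$ and $N(\sqrt\Lambda,1)$ under $\mathbb P_1$.

Put $h(z)=\exp(\sqrt\Lambda z-\Lambda/2)$ and $h_K=\min(h,K)$, and let $G\sim N(0,1)$. Then

$$E_0\{\ell h_K(A_n)\}=E_1h_K(A_n)+o(1)\to E\{h(G)h_K(G)\}.$$

Since $Eh(G)^2=e^\Lambda$, (A.12) gives

$$\limsup E_0\{\ell-h_K(A_n)\}^2\le\|h(G)-h_K(G)\|_2^2 .$$

Let $\tilde\varphi$ be the test of Lemma A.4, and put $t=h(z_\alpha)$. Because $\tilde\varphi h_K\le t\tilde\varphi+(h_K-t)_+$,

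$$\limsup E_1\tilde\varphi\le t\alpha+E\{h(G)-t\}_++\|h(G)-h_K(G)\|_2 .$$

As $K\to\infty$, the right side tends to $E\{h(G)I(G>z_\alpha)\}=\Phi(\sqrt\Lambda-z_\alpha)$. $\square$
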